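# The cost of convexity in heterogeneity-aware integrative regression

Claude

*Autonomous unpublished manuscript*

## Abstract

Penalized likelihood for sparse regression in $J$ populations with unknown error variances can be made convex and scale invariant by working with $\beta/\sigma$ and $1/\sigma$. We show that this has a statistical cost which no convex, sign-symmetric penalty removes. Suppose that $s\ge J$ of $p$ predictors are relevant, the total sample size is $n$, and signal-to-noise ratios are at most $\tau$. Suppose also that sample sizes are comparable and that the designs satisfy a restricted eigenvalue condition of order $k\lesssim\min(\sqrt p,\ n/\log p)$. For fixed $J$ and $M$, the best list of $M$ such penalties has worst-case standardized prediction error of order
$$s\log p\,\Big(\frac{\tau s\log p}{n}\Big)^{1/\lfloor M^{1/J}\rfloor}$$
whenever this quantity lies between a large multiple of $s\log p$ and a small multiple of $k\log p$. The lower bound holds even if an oracle picks the penalty. In this range, fewer than $2^J$ penalties give the same rate as one. The HEAT estimator of Molstad et al. attains that rate, and for $J\ge2$ no tuning of HEAT improves it. Replacing the squared residual norms by the norms themselves preserves convexity and scale invariance. Under two-sided sparse eigenvalue and sample size conditions, it gives the known-variance rate $s(J+\log p)$ at every signal-to-noise ratio.

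## 1 Introduction

Regression data collected on several populations often share their relevant predictors while differing in effect sizes, noise levels and units. Ancestry-specific prediction of protein expression is one example. For this problem, Molstad et al. (2023) proposed HEAT, a penalized likelihood estimator that selects predictors jointly and estimates one error variance per population. Its criterion is convex, and rescaling one population's responses only rescales that population's fit.

Their theory covers a two-step approximation. It gives the known-variance rate plus terms that grow with the size of the coefficients, and it leaves the exact estimator unanalyzed. It is therefore natural to ask whether the exact estimator, perhaps with a better convex penalty, attains the known-variance rate regardless of signal strength. We show that it does not, and we determine how close a convex penalized likelihood can come.

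We observe
$$y_j=X_j\beta_{*j}+\sigma_{*j}z_j,\qquad j\in[J],\tag{1}$$
where the $X_j\in\mathbb R^{n_j\times p}$ are fixed and the $z_j\sim N(0,I_{n_j})$ are independent. Let $n=\sum_jn_j$, and let $n_{\min}$ and $n_{\max}$ be the smallest and largest sample sizes. The class $\mathcal P(s,\tau)$ consists of all $(B_*,\sigma_*)$ such that $B_*=(\beta_{*1},\dots,\beta_{*J})$ has at most $s$ nonzero rows and
$$\|X_j\beta_{*j}\|^2\le\tau n_j\sigma_{*j}^2\quad\text{for all }j.$$
Here $\|\cdot\|$ is the Euclidean norm. We use the unit-free loss
$$\mathcal E(\hat B)=\sum_{j=1}^J\mathcal E_j,\qquad\mathcal E_j=\|X_j(\hat\beta_j-\beta_{*j})\|^2/\sigma_{*j}^2 .$$
With known variances and well-conditioned designs, the group lasso attains $\mathcal E\lesssim s(J+\log p)$. This is minimax optimal up to the form of the logarithm (Lounici et al., 2011).

Under the design and dimension conditions of Section 3.1, we prove three things.

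1. Every convex, sign-symmetric penalty loses a factor of order $\tau s\log p/n$ once this ratio is large, until the error reaches $k\log p$. An oracle choosing among $M$ penalties loses the $\lfloor M^{1/J}\rfloor$-th root of that factor (Theorem 1). For $J\ge2$, HEAT loses the full factor however it is tuned (Proposition 1).
2. These exponents are attained. In particular, the exact HEAT estimator has the best rate available to a single penalty (Theorem 2).
3. A convex, scale-invariant criterion with a square-root loss has no such factor (Theorem 3).

In the first two statements, $J$ and $M$ are fixed and the sample sizes are comparable. The theorems display the dependence on these quantities. All proofs are in the Supplementary Material.

## 2 Methodology

### 2.1 Convex penalized maximum likelihood estimators

Put $\rho_j=1/\sigma_j$, $\theta_j=\rho_j\beta_j$ and $\Theta=(\theta_1,\dots,\theta_J)$. We study minimizers of
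$$\sum_{j=1}^J\Big\{\tfrac12\|\rho_jy_j-X_j\theta_j\|^2-n_j\log\rho_j\Big\}+g(\Theta,\rho).\tag{2}$$
We call $g:\mathbb R^{p\times J}\times(0,\infty)^J\to\mathbb R\cup\{+\infty\}$ an *even convex penalty* if it is proper, lower semicontinuous, convex, and unchanged when any one column of $\Theta$ is negated. It may depend on the designs, $s$ and $\tau$, but not on the responses. It need not be separable, homogeneous or permutation invariant.

A minimizer gives the estimate $\hat B_g$ with columns $\hat\beta_j=\hat\theta_j/\hat\rho_j$. The first part of (2) is strictly convex in $\rho$ and the vectors $\rho_jy_j-X_j\theta_j$. Hence $\hat\rho$ and the residuals $r_j=y_j-X_j\hat\beta_j$ are unique. If no minimizer exists, we set $\mathcal E=\infty$.

Let $\|\Theta\|_{1,2}$ be the sum of the Euclidean norms of the rows $\Theta_i$. Up to the scaling of its tuning parameters, HEAT is (2) with
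$$g_{\lambda,\gamma}(\Theta)=\lambda\|\Theta\|_{1,2}+\gamma\sum_j\|\theta_j\|_1 .$$
The class also contains every sign-symmetric, scale-invariant penalty that is convex in $B$ for fixed $\sigma$, since such a penalty is a convex function of $\Theta$. Restricting $\rho$ to one point gives convex penalized least squares with fixed weights.

### 2.2 Alternative criterion

We also consider
$$\sum_{j=1}^J\Big\{\|\rho_jy_j-X_j\theta_j\|-\sqrt{n_j}\log\rho_j\Big\}+\lambda\|\Theta\|_{1,2},\tag{3}$$
again with $\hat\beta_j=\hat\theta_j/\hat\rho_j$. This criterion is jointly convex. Multiplying $y_j$ by a nonzero constant multiplies $\hat\beta_j$ by that constant and leaves the other columns unchanged. Its optimality conditions in $\Theta$ involve the normalized residuals $r_j/\|r_j\|$, so $1/\hat\rho_j$ need not estimate $\sigma_{*j}$ well.

### 2.3 Relation to existing approaches

The parameterization in (2) is due to Städler et al. (2010). The closest earlier result is that of Sun and Zhang (2010), who showed that for one population and the $\ell_1$ penalty the noise estimate can be biased upward. The organic lasso of Yu and Bien (2019) is (2) with a squared $\ell_1$ penalty. These works concern particular penalties. To our knowledge, a lower bound over all even convex penalties in (2) is new even for $J=M=1$.

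For least squares with a seminorm penalty, Bellec (2018) showed that a weak penalty meets a noise barrier and a strong one biases large signals. Our Lemmas 2 and 3 follow that idea, without homogeneity of the penalty and with the variances estimated jointly. Celentano and Montanari (2022) bound the performance of convex penalized least squares relative to the Bayes risk. The obstruction studied here is adaptation to the noise level.

Square-root losses come from Belloni et al. (2011) and Sun and Zhang (2012). Liu et al. (2015) and Massias et al. (2018) give versions with several noise levels. Their penalties act on unstandardized coefficients, so they are not equivariant under separate rescalings. Dalalyan et al. (2013) give a convex Dantzig-type program for heteroscedastic models in the parameterization of (2). Criterion (3) combines that parameterization with the square-root loss, and its analysis adapts the sparsity argument of Zhang and Huang (2008).

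## 3 Statistical properties

### 3.1 Conditions and assumptions

Write $L=\log p$, and let $X_{ji}$ be column $i$ of $X_j$. Fix an integer $k$ with $s\le k\le p$. The letters $c$ and $C$ denote positive universal constants.

- **C1.** (Standardization) $\|X_{ji}\|^2\le n_j$ for all $i$ and $j$.
- **A1.** (Restricted eigenvalue) There is $\kappa\in(0,1]$ such that $\sum_j\|X_j\delta_j\|^2/n_j\ge\kappa\|\Delta\|_F^2$ for every $\Delta=(\delta_1,\dots,\delta_J)$ satisfying $\|\Delta_{S^c}\|_{1,2}\le3\|\Delta_S\|_{1,2}$ for some set $S$ of at most $k$ rows.
- **A2.** (Dimensions) $J\le s$, $p\ge(128Jk)^2$ and $kL\le n_{\min}$.
- **A3.** (Upper sparse eigenvalue) $\|X_j\delta\|^2\le\phi n_j\|\delta\|^2$ for all $j$ and all $k$-sparse $\delta$.

Assumption A1 is the usual multi-population restricted eigenvalue condition, imposed on all supports of size $k$. It implies $\|X_j\delta\|^2\ge\kappa n_j\|\delta\|^2$ for every $2k$-sparse $\delta$. We use A2 only for lower bounds and A3 only in Theorem 3.

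Suitably scaled Gaussian designs satisfy C1, A1 and A3 with high probability, with constant $\kappa$ and $\phi$, for $k\le cn_{\min}/L$. For A1, combine Raskutti et al. (2010) with the inequality $(\sum_j\|\delta_j\|_1^2)^{1/2}\le\|\Delta\|_{1,2}$.

### 3.2 Lower bounds

Convexity enters the main lower bound only through the following deterministic lemma.

**Lemma 1.** *Let $g$ be an even convex penalty. Suppose (2) has minimizers $(\Theta,\rho)$ and $(\Theta',\rho')$ for responses $y$ and $y'$, with residuals $r$ and $r'$.*

*(a) We have $\sum_j\rho_j\rho_j'\langle r_j-r_j',\,y_j-y_j'\rangle\ge0$.*

*(b) If $y$ and $y'$ differ only in population $j$, then $|\langle r_j,y_j'\rangle|\le\langle r_j,y_j\rangle+\langle r_j',y_j'\rangle$.*

For convex penalized least squares, monotonicity of the residual is classical (Moreau, 1965). Part (a) says that it survives joint estimation of the variances, up to positive weights. As a result, the shrinkage needed at a high noise level persists when the noise falls and the signal grows slightly. Our main result quantifies this. Set
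$$c_0=10^{-9},\qquad d=\lfloor s/J\rfloor,\qquad\xi=\frac{c_0\kappa^2\,\tau dL}{n_{\max}} .$$
We have not optimized constants.

**Theorem 1.** *Suppose C1, A1 and A2 hold and $\xi>1$. Let $q\ge1$ be an integer, and let $g_1,\dots,g_M$ be even convex penalties. There is $(B_*,\sigma_*)\in\mathcal P(s,\tau)$ under which*
$$\min_{m\le M}\mathcal E(\hat B_{g_m})\ \ge\ c_0\kappa^2L\min\{d\,\xi^{1/q},\,k\}$$
*with probability at least $1-M(q+1)^{-J}-3JMp^{-c_0\kappa^2d}$.*

The minimum is inside the probability. The theorem therefore covers cross-validation, information criteria and selection rules that know the truth. It holds for every design satisfying the conditions. When $k\asymp n_{\min}/L$, the second term in the minimum is of order $n_{\min}$, the error of using the smallest population's raw responses as its fitted values.

HEAT has a continuum of tuning values, which Theorem 1 does not cover. With two or more populations, that continuum does not help.

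**Proposition 1.** *Suppose C1, A1 and A2 hold, $\xi>1$ and $J\ge2$. There is $(B_*,\sigma_*)\in\mathcal P(s,\tau)$, with every $\sigma_{*j}=1$, under which*
$$\inf_{\lambda,\gamma\ge0}\mathcal E(\hat B_{g_{\lambda,\gamma}})\ \ge\ c_0\kappa^2L\min\{d\,\xi,\,k\}$$
*with probability at least $1-4p^{-c_0\kappa^2d}$.*

### 3.3 Matching upper bounds

Let $\psi=\sqrt J+2\sqrt L$.

**Theorem 2.** *Suppose C1 and A1 hold. For every $(B_*,\sigma_*)\in\mathcal P(s,\tau)$, each of the following bounds holds with probability at least $1-5J/p$.*

*(a) Let $R=144(n_{\max}/n_{\min})s\psi^2/\kappa$, and suppose $R<n_{\min}$. The exact HEAT estimator with $\gamma=0$ and $\lambda=8\psi\sqrt{n_{\max}}$ satisfies*
$$\mathcal E\le18R+4\tau R^2/n_{\min}.$$

*(b) Let $R_q=(sL/\kappa)\{1+\tau sL/(\kappa n_{\min})\}^{1/q}$, and suppose $R_q\le cn_{\min}$. An explicit list of at most $q^J$ penalties of the form $\sum_j\gamma_j\|\theta_j\|_1$, with a data-driven choice among them, satisfies $\mathcal E\le CJR_q$. The list depends only on $q,s,\tau,\kappa,p$ and the $n_j$.*

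Taking $q=\lfloor M^{1/J}\rfloor$ gives $q^J\le M\le(q+1)^J-1$. Theorems 1 and 2(b) then yield the exact rate.

**Corollary 1.** *Fix $J$, $M$, $\kappa$ and an upper bound on $n_{\max}/n_{\min}$. Put $q=\lfloor M^{1/J}\rfloor$ and $R^*=sL(\tau sL/n)^{1/q}$. There are positive constants $c_1,C_1,p_1$, depending only on the fixed quantities, such that the following statements hold under C1, A1 and A2 whenever $p\ge p_1$ and $C_1sL\le R^*\le c_1kL$.*

- *For every list of $M$ even convex penalties, some parameter in $\mathcal P(s,\tau)$ makes all $M$ errors at least $c_1R^*$ with probability at least $(q+1)^{-J}/2$.*
- *Some list of at most $M$ even convex penalties, with a data-driven choice among them, has error at most $C_1R^*$ with probability at least $1-5J/p$ throughout $\mathcal P(s,\tau)$.*

For $M<2^J$ we have $q=1$, and Theorem 2(a) shows that HEAT already has the best possible order. Its dependence on $\tau$ cannot be removed by changing the penalty. It can be removed by changing the loss.

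**Theorem 3.** *Suppose A1 and A3 hold with $k\ge s+\lceil1024\phi s/\kappa\rceil$, and suppose $(\phi/\kappa)s\psi^2\le cn_{\min}$. Let $\lambda=25\psi\sqrt\phi$. For every $\sigma_*$ and every $B_*$ with at most $s$ nonzero rows, with probability at least $1-5J/p$, criterion (3) has a minimizer and every minimizer satisfies*
$$\mathcal E\le C(\phi/\kappa)\,s(J+\log p).$$

Theorem 3 requires no pilot estimate, no bound on the signal-to-noise ratio and no balance between the sample sizes.

## 4 Discussion

The lower bounds concern strong signals, with $\tau$ above order $n/(s\log p)$. Below that level, for fixed $J$ and comparable sample sizes, Theorem 2(a) shows that the exact HEAT estimator attains the known-variance rate. The protein data of Molstad et al. have modest predictive $R^2$, and our results do not call that analysis into question.

Theorem 1 concerns choosing one joint fit from a fixed list. It does not cover penalties built from the responses, such as the two-step estimator. Nor is it a bound on computing time: the list in Theorem 2(b) separates across populations and takes only $qJ$ single-population fits. Finally, our upper and lower bounds differ by powers of $J$, $1/\kappa$ and $n_{\max}/n_{\min}$. We have not determined the sharp dependence on these quantities.

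## Supplementary Material

### S1 Proof of Lemma 1

Let $G=g-\sum_jn_j\log\rho_j$, which is convex. The rest of (2) is differentiable, so optimality gives, for every $(\bar\Theta,\bar\rho)$,
$$G(\bar\Theta,\bar\rho)-G(\Theta,\rho)\ge\sum_j\big\langle\rho_jr_j,\ \rho_jr_j-(\bar\rho_jy_j-X_j\bar\theta_j)\big\rangle .$$
Apply this at $(\Theta',\rho')$, using $\rho_j'y_j-X_j\theta_j'=\rho_j'(r_j'+y_j-y_j')$. Apply the corresponding inequality for $y'$ at $(\Theta,\rho)$. Adding the two gives
$$0\ge\sum_j\Big\{\|\rho_jr_j-\rho_j'r_j'\|^2-\rho_j\rho_j'\langle r_j-r_j',y_j-y_j'\rangle\Big\},\tag{4}$$
which proves (a).

For (b), apply the second inequality at $(\Theta^\circ,\rho)$ instead, where $\Theta^\circ$ is $\Theta$ with column $j$ set to zero. Evenness and convexity give $G(\Theta^\circ,\rho)\le G(\Theta,\rho)$. Thus (4) remains true with $-\rho_j\rho_j'\langle r_j',y_j-r_j\rangle$ added to its right side. The other populations contribute nonnegative terms. Dropping those terms and the subscript $j$,
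$$\rho\rho'\{\langle r,y\rangle+\langle r',y'\rangle-\langle r,y'\rangle\}\ge\|\rho r-\rho'r'\|^2+\langle\rho r,\rho'r'\rangle\ge0 .$$
By evenness, negating $y_j'$ negates $r_j'$. This gives the same bound for $-\langle r,y'\rangle$. ∎

### S2 Accurate fits must shrink

In Sections S2–S4, assume C1, A1 and A2, and put
$$N=\lfloor p/s\rfloor,\qquad T=\lfloor k/d\rfloor,\qquad w=\kappa\sqrt{dL}/80 .$$
Since $N\ge p/(2s)$ and $d\ge s/(2J)$, we have
$$k/2\le Td\le k,\qquad32T/N\le128Jk/p\le p^{-1/2},\qquad w\sqrt T\le\sqrt{n_{\min}}.\tag{5}$$

Choose $Jd$ disjoint blocks of $N$ predictors, and assign $d$ blocks to each population. Fix a population $j$. A *pattern* $v\in[N]^d$ selects one predictor from each of its blocks.

Any finite collection of vectors can be given signs so that the squared norm of their sum is at most the sum of their squared norms, because equality holds on average over random signs. Sign the $d$ selected columns of $X_j$ in this way, add them, and divide by $\sqrt{dn_j}$. Call the result $x_v$. By C1, $\|x_v\|\le1$.

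**Lemma 2.** *Let $V\subset[N]^d$ with $|V|\ge p^{-d/16}N^d$, and let $z\sim N(0,I_{n_j})$. Then*
$$P\Big(\exists\,r:\ \|r-z\|\le w\sqrt T,\ \max_{v\in V}|\langle r,x_v\rangle|\le w\Big)\le p^{-d/32}.$$

*Proof.* For each tuple $\mathbf v=(v_1,\dots,v_T)\in V^T$, choose signs so that $u(\mathbf v)=\sum_t\pm x_{v_t}$ has squared norm at most $T$. We first find many well-separated vectors of this form.

A tuple has $Td$ entries, each naming a predictor. Relative to another tuple $\mathbf v'$, call an entry *old* if its predictor appears in $\mathbf v'$ or earlier in $\mathbf v$. In a uniformly random element of $([N]^d)^T$, each entry is old with conditional probability at most $2T/N$ given the earlier entries. By (5), the fraction of tuples with at least $Td/4$ old entries is at most
$$2^{Td}(2T/N)^{Td/4}\le p^{-Td/8}.$$
The set $V^T$ contains a fraction at least $p^{-Td/16}$ of all tuples. We can therefore greedily select $Q\ge p^{Td/16}$ of its elements, each having fewer than $Td/4$ old entries relative to each earlier selection.

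Take a selected $\mathbf v$ and an earlier selection $\mathbf v'$. The entries that are not old name more than $3Td/4$ distinct predictors absent from $\mathbf v'$. Fewer than $Td/4$ of these are repeated in $\mathbf v$. Hence $u(\mathbf v)-u(\mathbf v')=X_j\delta/\sqrt{dn_j}$, where $\delta$ is $2k$-sparse and has at least $Td/2$ entries equal to $\pm1$. By A1, the selected vectors $u_1,\dots,u_Q$ have pairwise squared distances at least $\kappa T/2$.

We finish with the Gaussian shift argument used for the dual Sudakov inequality (Ledoux and Talagrand, 1991, Chapter 3). On the event in the lemma, $z$ belongs to the symmetric set
$$A=\{z:\ |\langle z,u_i\rangle|\le2wT\text{ for all }i\le Q\}.$$
Let $\alpha=20w/\kappa$. The sets $A+\alpha u_i$ are disjoint. Indeed, $z+\alpha u_i=z'+\alpha u_{i'}$ with $z,z'\in A$ and $i\ne i'$ would give
$$10wT\le\alpha\|u_i-u_{i'}\|^2=\langle z'-z,u_i-u_{i'}\rangle\le8wT.$$
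By symmetry of $A$,
$$P(z\in A+\alpha u_i)=e^{-\alpha^2\|u_i\|^2/2}\,E\big[1_A(z)\cosh(\alpha\langle z,u_i\rangle)\big]\ge p^{-Td/32}P(z\in A).$$
Summing over $i$ gives $P(z\in A)\le p^{Td/32}/Q\le p^{-d/32}$. ∎

**Lemma 3.** *Fix an even convex penalty and the responses of all populations except $j$. Let $y_j=ax_v+\sigma z$, where $v$ is uniform on $[N]^d$, $z$ is an independent standard normal vector, and $aw\ge36\sigma n_j$. The probability that (2) has a minimizer and*
$$\|z\|\le2\sqrt{n_j},\qquad\|r_j-\sigma z\|\le\sigma w\sqrt T,\qquad\langle r_j,x_v\rangle\le\sigma w/4\tag{6}$$
*is at most $p^{-d/32}$.*

*Proof.* Let $V$ be the set of patterns $v$ for which the event occurs for some $z$. If $|V|<p^{-d/16}N^d$, the claim follows at once.

Otherwise, take any $(v,z)$ and $(v',z')$ in the event. By (5) and (6), both residuals have norm at most $3\sigma\sqrt{n_j}$. Their inner products with $\sigma z$ and $\sigma z'$ are thus at most $6\sigma^2n_j$ in absolute value. Lemma 1(b) gives
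$$a|\langle r_j,x_{v'}\rangle|\le a\sigma w/2+18\sigma^2n_j\le a\sigma w .$$
This holds for every $v'\in V$. So $r_j/\sigma$ witnesses the event of Lemma 2 for $z$. ∎

### S3 Proof of Theorem 1

Let $\Gamma=\xi^{1/(2q)}>1$ and $a_j=192n_j/w$. Independently for each population, draw a uniform pattern $v_j$ and a standard normal vector $z_j$. Write $x_j$ for the vector associated with $v_j$. For each $\ell\in\{0,\dots,q\}^J$, define a data set by
$$\sigma_j=\Gamma^{-\ell_j},\qquad y_j(\ell)=a_j(2-\sigma_j)x_j+\sigma_jz_j=2a_jx_j-\sigma_j(a_jx_j-z_j).\tag{7}$$
All these data sets use the same draws. Given the patterns, each follows model (1) with at most $Jd\le s$ nonzero rows. Its signal-to-noise ratios are at most
$$4a_j^2\Gamma^{2q}/n_j=384^2n_j\xi/w^2\le\tau,$$
because $384^2\cdot6400<10^9$. Its parameter therefore lies in $\mathcal P(s,\tau)$.

Call $\ell$ *regular* if, for every $j$,

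- $\|z_j\|\le2\sqrt{n_j}$ and $\langle z_j,x_j\rangle\le w/32$, and
- event (6) does not occur on $y(\ell)$ for any of the $M$ penalties.

Lemma 3 applies conditionally on the other populations, since $a_j(2-\sigma_j)w\ge192n_j$. Each $\ell$ thus fails to be regular with probability at most
$$J\big(e^{-n_{\min}/2}+e^{-w^2/2048}+Mp^{-d/32}\big)\le3JMp^{-c_0\kappa^2d}.\tag{8}$$

Call a penalty *accurate at* $\ell$ if its fit to $y(\ell)$ has $\mathcal E<w^2\min\{T,\Gamma^2/256\}$. We claim that no penalty is accurate at two distinct regular points.

Suppose a penalty is accurate at a regular $\ell$, and put $H_j=\langle r_j,a_jx_j-z_j\rangle$. Since $\mathcal E_j=\|r_j/\sigma_j-z_j\|^2$, the first two conditions in (6) hold. The third must then fail, so $\langle r_j,x_j\rangle>\sigma_jw/4$. Accuracy and regularity also give
$$\langle r_j,x_j\rangle<\sigma_j\Big(\frac w{32}+\frac{\Gamma w}{16}\Big),\qquad|\langle r_j,z_j\rangle|\le6\sigma_jn_j=\frac{\sigma_ja_jw}{32}.$$
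Consequently,
$$\sigma_ja_jw/8<H_j<\Gamma\sigma_ja_jw/8 .\tag{9}$$

Suppose the same penalty is accurate at another regular point $\ell'$, and use primes for its quantities. By (7),
$$\langle r_j'-r_j,\ y_j(\ell')-y_j(\ell)\rangle=(\sigma_j-\sigma_j')(H_j'-H_j).$$
This is zero if $\ell_j=\ell_j'$. If $\ell_j<\ell_j'$, then $\Gamma\sigma_j'\le\sigma_j$, and (9) makes it negative. By symmetry it is also negative if $\ell_j>\ell_j'$. This contradicts Lemma 1(a) and proves the claim.

For every outcome, therefore, at most $M$ grid points are regular and have an accurate penalty. Averaging over the grid, there is an $\ell$ at which some penalty is accurate with probability at most $M(q+1)^{-J}$ plus the bound in (8). Averaging over patterns gives a fixed parameter with the same property. Finally, by (5),
$$w^2\min\{T,\Gamma^2/256\}\ge c_0\kappa^2L\min\{k,d\xi^{1/q}\}.\qquad∎$$

### S4 Proof of Proposition 1

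Label the populations so that $n_1=n_{\max}\ge n/J$. Set $\beta_{*j}=0$ for $j\ne2$. Let $\beta_{*2}$ have $s$ nonzero entries $\pm\sqrt{\tau/s}$, with signs chosen so that $\|X_2\beta_{*2}\|^2\le\tau n_2$. With the stated probability, all of the following hold:

- $\|z_j\|\le2\sqrt{n_j}$ for $j=1,2$;
- $\langle z_2,X_2\beta_{*2}\rangle\le w\sqrt{\tau n_2}$;
- the event of Lemma 2, for population 1 and $V=[N]^d$, does not occur.

Suppose some $(\lambda,\gamma)$ then gives $\mathcal E<c_0\kappa^2L\min\{d\xi,k\}$. In particular, $\mathcal E\le w^2T$, so $\|r_j\|\le3\sqrt{n_j}$ for $j=1,2$. Since $\xi>1$ forces $\tau\ge1$, we also have $\mathcal E\le\kappa\tau n_2/4$.

Put $\Lambda=\lambda+\gamma$. The optimality conditions give $\rho_j^2\langle r_j,y_j\rangle=n_j$ and $\rho_j\|X_j^\top r_j\|_\infty\le\Lambda$. With $0/0=0$, they also give
$$P_j:=\rho_j^2\langle r_j,X_j\hat\beta_j\rangle=\sum_i\Big(\lambda\frac{\Theta_{ij}^2}{\|\Theta_i\|}+\gamma|\Theta_{ij}|\Big).$$
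As $P_j=n_j-\rho_j^2\|r_j\|^2$, it follows that $g_{\lambda,\gamma}(\Theta)=\sum_jP_j\le n$.

*Population 1 forces a large penalty.* We have $\rho_1^2=n_1/\langle r_1,z_1\rangle\ge1/6$. Some pattern satisfies $|\langle r_1,x_v\rangle|>w$, so $\|X_1^\top r_1\|_\infty>\kappa\sqrt{n_1L}/80$. Thus $\Lambda^2\ge\kappa^2n_1L/38400$.

*That penalty biases population 2.* By Cauchy–Schwarz,
$$\Lambda^2\|\theta_2\|_1^2\le P_2\,g_{\lambda,\gamma}(\Theta)\le nP_2.$$
Cancelling $\rho_2^2$ gives $\langle r_2,y_2\rangle\ge\langle r_2,X_2\hat\beta_2\rangle\ge\Lambda^2\|\hat\beta_2\|_1^2/n$.

Next, $\|\hat\beta_2\|_1\ge\sqrt{\tau s}/2$. This is immediate if $\|\hat\beta_2\|_1\ge\|\beta_{*2}\|_1=\sqrt{\tau s}$. Otherwise $\hat\beta_2-\beta_{*2}$ lies in the cone of A1, and
$$\|\hat\beta_2\|_1\ge\sqrt{\tau s}-\sqrt{s\mathcal E_2/(\kappa n_2)}\ge\sqrt{\tau s}/2.$$
Combining these bounds,
$$6000\,\xi n_{\max}\le\frac{\kappa^2\tau dL}{153600}\le\langle r_2,y_2\rangle\le6n_2+\sqrt{\tau n_2}\,\big(w+\sqrt{\mathcal E_2}\big).$$
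Since $n_{\max}/\tau=c_0\kappa^2dL/\xi$, we obtain $w+\sqrt{\mathcal E_2}\ge0.18\,\kappa\sqrt{\xi dL}$. Hence $\mathcal E_2\ge0.02\,\kappa^2\xi dL$, a contradiction. ∎

### S5 Proof of Theorem 2

By scale equivariance, take $\sigma_{*j}=1$ here and in Section S6. In both sections we work on the event
$$\sqrt{n_j}/2\le\|z_j\|\le2\sqrt{n_j}\quad\text{for all }j.\tag{10}$$
It fails with probability at most $2Je^{-n_{\min}/4}\le2J/p$. Let $S$ be the row support of $B_*$. We need the standard group lasso bound.

**Lemma 4.** *Assume A1. Let $\hat\Theta$ minimize $\frac12\sum_j\|\rho_jy_j-X_j\theta_j\|^2+\lambda\|\Theta\|_{1,2}$ for a given $\rho$. Suppose $\sum_j\rho_j^2\langle X_{ji},z_j\rangle^2\le\lambda^2/4$ for all $i$. Then $\delta_j=\hat\theta_j-\rho_j\beta_{*j}$ satisfies*
$$\sum_j\|X_j\delta_j\|^2\le\frac{9\lambda^2s}{4\kappa n_{\min}},\qquad\|\Delta\|_{1,2}\le\frac{6\lambda s}{\kappa n_{\min}} .$$

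*Proof.* First-order optimality gives
$$\sum_j\|X_j\delta_j\|^2\le\tfrac{3\lambda}2\|\Delta_S\|_{1,2}-\tfrac\lambda2\|\Delta_{S^c}\|_{1,2}.$$
So A1 applies and yields $\|\Delta\|_F\le3\lambda\sqrt s/(2\kappa n_{\min})$. Both claims follow from $\|\Delta\|_{1,2}\le4\|\Delta_S\|_{1,2}\le4\sqrt s\|\Delta\|_F$. ∎

**Part (a).** Except with probability $(J+1)/p$, Gaussian concentration gives
$$\max_i\sum_j\langle X_{ji},z_j\rangle^2/n_j\le\psi^2,\qquad\langle z_j,X_j\beta_{*j}\rangle\le2\sqrt{\tau n_jL}\quad\text{for all }j.$$
Minimize (2) subject to $\rho_j\le4$ for all $j$. This minimum is attained, and Lemma 4 gives $\sum_j\rho_j^2\mathcal E_j\le R$.

Multiplying $(\theta_j,\rho_j)$ by a factor below one is feasible and does not increase the penalty. Differentiating the likelihood along this path gives $\rho_j\|r_j\|\le\sqrt{n_j}$. On the other hand, $\rho_j\|r_j\|\ge\rho_j\sqrt{n_j}/2-\sqrt R$. Since $R<n_j$, we get $\rho_j<4$. The constraints are inactive, so by convexity this is a global minimizer.

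It follows that $\rho_j^{-2}=\langle r_j,y_j\rangle/n_j$. Substituting $r_j=z_j-X_j(\hat\beta_j-\beta_{*j})$ gives
$$\mathcal E\le R\max_j\rho_j^{-2}\le R\Big\{4+2\sqrt{\tau L/n_{\min}}+(2+\sqrt\tau)\sqrt{\mathcal E/n_{\min}}\Big\}.$$
An inequality $\mathcal E\le a+b\sqrt{\mathcal E}$ implies $\mathcal E\le2a+b^2$. Using $L\le R<n_{\min}$ proves (a).

**Part (b).** The criterion separates across populations. We give $q$ candidates and a selection rule for one population, dropping the subscript $j$ and writing $m=n_j$. Put
$$\mu_0=4\sqrt{mL},\qquad\Gamma=\Big(1+4\sqrt{\tau sL/(\kappa n_{\min})}\Big)^{1/q},\qquad U=54^2\,\Gamma .$$
The candidates are $\gamma^{(i)}=18\mu_0\Gamma^{-i/2}$ for $i=0,\dots,q-1$. Each fit is a lasso fit, minimizing $\frac12\|y-X\beta\|^2+\mu\|\beta\|_1$ with $\mu=\gamma^{(i)}/\hat\rho$. Among candidates with $\mu>10\sqrt L\,\|r\|$, select the one with the smallest $\mu$. If there is none, select arbitrarily.

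Let $r(\mu)$ be the lasso residual and put
$$D(\mu)=\langle r(\mu),y\rangle=\|r(\mu)\|^2+\mu\|\hat\beta(\mu)\|_1.$$
By the optimality conditions, the lasso fit at $\mu$ is the fit of (2) with $\gamma=\Phi(\mu):=\mu\sqrt{m/D(\mu)}$. Also $r(\mu)=\mu\Pi(y/\mu)$, where $\Pi$ is projection onto $\{u:\|X^\top u\|_\infty\le1\}$. In particular, $\Phi$ is continuous.

The ratio $\|r(\mu)\|/\mu$ is nonincreasing. To see this, take $0<t<t'$, $f=\Pi(ty)$ and $f'=\Pi(t'y)$. The two projection inequalities imply $\langle tf'-t'f,f'-f\rangle\le0$. Thus $(t\|f'\|-t'\|f\|)(\|f'\|-\|f\|)\le0$, which forces $\|f\|\le\|f'\|$.

Except with probability $2/p$, we have $\|X^\top z\|_\infty\le\mu_0/2$. Let $\mu=u\mu_0$ with $1\le u\le U$. Lemma 4, applied to this population alone, gives
$$\mathcal E_j\le36U^2sL/\kappa\le CR_q\le m/100,\qquad\mu\|\hat\beta-\beta_*\|_1\le0.03\,m.\tag{11}$$
By (10), $0.4\sqrt m\le\|r(\mu)\|\le2.1\sqrt m$.

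Put $b=\mu_0\|\beta_*\|_1/m$. The preceding bounds give $(1+ub)/9\le D(\mu)/m\le9(1+ub)$. Hence
$$\Phi(6\mu_0)\le\frac{18\mu_0}{\sqrt{1+b}},\qquad\Phi(U\mu_0)\ge\frac{\mu_0\sqrt U}{3\sqrt{1+b}}=\frac{18\mu_0\sqrt\Gamma}{\sqrt{1+b}} .$$
By A1, $\|\beta_*\|_1\le\sqrt{s\tau/\kappa}$, so $1+b\le\Gamma^q$. Choose $i\in\{0,\dots,q-1\}$ with $\Gamma^i\le1+b\le\Gamma^{i+1}$. By continuity, $\gamma^{(i)}=\Phi(\mu)$ for some $\mu\in[6\mu_0,U\mu_0]$.

This candidate is eligible for selection, since $24/2.1>10$. No $\mu\le\mu_0$ is eligible, since then $\mu/\|r(\mu)\|\le\mu_0/\|r(\mu_0)\|\le10\sqrt L$. The selected $\mu$ therefore lies in $[\mu_0,U\mu_0]$. Summing (11) over populations proves (b). ∎

### S6 Proof of Theorem 3

Let $K=\lceil1024\phi s/\kappa\rceil$. For $A\subset[p]$, let $P_{jA}$ be the projection onto the span of the columns of $X_j$ indexed by $A$. Gaussian concentration and a union bound show that, except with probability $1/p$,
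$$\sum_j\|P_{jA}z_j\|^2\le(s+K)\psi^2\quad\text{whenever }|A|\le s+K.\tag{12}$$
Assume (10) and (12). Put $e_*=2\psi\sqrt{s+K}+4\lambda\sqrt{s/\kappa}$. Then $e_*^2\le C(\phi/\kappa)s\psi^2$, and the sample size condition gives $e_*\le\sqrt{n_{\min}}/4$.

*Restricted problems.* Let $A\supset S$ with $|A|\le s+K$. Take any minimizer of (3) subject to $\Theta$ being supported on $A$. One exists because each $y_j\ne0$, which makes the sublevel sets compact.

Optimality gives $\langle X_{ji},r_j\rangle=\lambda\|r_j\|\zeta_{ij}$ for $i\in A$. Here each row of $\zeta$ has norm at most one, and $\zeta_{ij}\hat\beta_{ij}\ge0$. Write $e_j=\sqrt{\mathcal E_j}$ and $\delta_j=\hat\beta_j-\beta_{*j}$. Rows outside $S$ contribute nonnegatively to $\langle r_j,X_j\delta_j\rangle$, so
$$e_j^2=\langle z_j-r_j,X_j\delta_j\rangle\le\|P_{jA}z_j\|\,e_j+\lambda\|r_j\|\,\|\zeta_{S,j}\|\,\frac{e_j}{\sqrt{\kappa n_j}} .$$
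Use $\|r_j\|\le2\sqrt{n_j}+e_j$ and $\lambda\sqrt{s/(\kappa n_j)}\le1/2$ to get
$$e_j\le2\|P_{jA}z_j\|+4\lambda\|\zeta_{S,j}\|/\sqrt\kappa.$$
Since $\sum_j\|\zeta_{S,j}\|^2\le s$, we conclude that
$$\mathcal E\le e_*^2,\qquad\|r_j\|\ge\sqrt{n_j}/4.\tag{13}$$

Define $W_{ij}=\langle X_{ji},r_j\rangle/\|r_j\|$ for all $i\in[p]$. For any set $I$ of $K$ rows, A3, (12) and (13) give
$$\|W_I\|_F\le4\sqrt\phi\,\big(\psi\sqrt{s+K}+e_*\big)=12\psi\sqrt{\phi(s+K)}+16\lambda\sqrt{\phi s/\kappa}<\lambda\sqrt K .$$
The last step uses $\phi\ge\kappa$ and the choices of $K$ and $\lambda$. Therefore $I_*=\{i:\|W_i\|\ge\lambda\}$ has fewer than $K$ elements. It contains every nonzero row of $\Theta$.

*Removing the restriction.* Among all sets $A$ as above, choose one with the smallest restricted minimum, and let $(\Theta,\rho)$ attain it. The set $A'=S\cup I_*$ is also allowed and contains the support of $\Theta$. So $(\Theta,\rho)$ is optimal for $A'$ too, which gives $\|W_i\|\le\lambda$ on $I_*$. Outside $I_*$ we have $\|W_i\|<\lambda$. Thus $(\Theta,\rho)$ satisfies the unrestricted optimality conditions.

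By convexity, the criterion at any $(\Theta',\rho')$ exceeds its minimum by at least
$$\sum_i\{\lambda\|\Theta_i'\|-\langle W_i,\Theta_i'\rangle\}.$$
Every global minimizer is therefore supported on $A'$, and (13) applies to it. ∎
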